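\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\bar\sigma}

\title{Balanced Harmonic Mean IRLS Completes Incoherent Matrices\\ from Any Feasible Initialization at the Optimal Sampling Order}
\author{Claude}
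\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a variant of the harmonic mean iteratively reweighted least squares algorithm (\texttt{HM-IRLS}) for completing a fixed matrix $X_0\in\R^{d_1\times d_2}$ of rank $r$ from noiseless, uniformly sampled entries. The variant minimizes a smoothed logarithmic rank surrogate and rescales rows and columns that become too influential. With $n=d_1+d_2$, we prove three statements, each holding with high probability.
First, if $X_0$ is $\mu$-incoherent, then $O(\mu rn\log n)$ entries rule out \emph{all spurious stationary points}: for a smoothing parameter $\eps\le\sigma_r(X_0)/(2n)$, every stationary point lies within distance $\eps$ of $X_0$. This sample size has optimal order and does not depend on the condition number.
Secondly, under the same assumptions the algorithm converges to $X_0$ from \emph{every feasible initialization}. After a number of iterations polynomial in $n$ and logarithmic in the ratio of the initial norm to $\sigma_r(X_0)$, the convergence is \emph{superlinear}, of any prescribed order below $2$.
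Thirdly, with $O(r^3n\log n)$ entries, global convergence holds \emph{without incoherence}, for almost every matrix of rank $r$, along the iterates at which the smoothing parameter is decreased.
The main tool is a trimmed null space property which, unlike the classical one, holds for entrywise sampling.
\end{abstract}

\section{Introduction}
Matrix completion asks for the recovery of a matrix $X_0\in\R^{d_1\times d_2}$ of rank $r$ from a random subset of its entries \cite{CR09}. Put $n=d_1+d_2$. For $\mu$-incoherent matrices, order $\mu rn\log n$ entries are necessary in the worst case \cite{CT10}, and this order is now known to suffice for nuclear norm minimization (\texttt{NNM}) \cite{Har26a,Yan26} and for a tailored non-convex method \cite{Har26b}. Non-convex methods with such guarantees prescribe their starting point. Guarantees for arbitrary starting points have come from the analysis of optimization landscapes \cite{GLM16,GJZ17,CL19}, where the known sample sizes grow at least quadratically in the rank and polynomially in the condition number.

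Among the most data-efficient methods in practice are those based on iteratively reweighted least squares (IRLS) \cite{FRW11,MF12}. K\"ummerle and Sigl \cite{KS18} introduced \emph{harmonic mean} weights, which act on the column and the row space simultaneously. They proved that the resulting algorithm \texttt{HM-IRLS} converges locally at a superlinear rate under a null space property, and they posed two problems. The first is to prove the global convergence seen in their experiments, which persisted for adversarial initializations. The second is to extend the theory to matrix completion, where the null space property fails because the null space contains matrices of rank one. The local part of the second problem was solved for a related algorithm in \cite{KMV21}.

\subsection{Contribution of this paper}
We solve both problems for a modified algorithm, which we call \emph{balanced} \texttt{HM-IRLS}. It attaches a weight $w_i\in(0,1]$ to each row and each column, and minimizes a smoothed version of
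\begin{equation}\label{eq:intro}
\sum_k\log\Big(1+\frac{\sigma_k(X_w)}{\eps}\Big)+\lambda\sum_{i=1}^n\log\frac1{w_i}
\end{equation}
over $w$ and over all $X$ that match the data. Here $X_w$ is the rescaled matrix. An iteration consists of updates of the weights and one least squares problem with harmonic mean weights.

Our main result is that $O(\mu rn\log n)$ random entries make the landscape of this functional benign, for every condition number: once $\eps$ is small, all stationary points, including approximate ones and saddle points, are within distance $\eps$ of $X_0$ (Theorem~\ref{thm:landscape} and Corollary~\ref{cor:main}). Consequently the algorithm converges from every feasible initialization, eventually at a superlinear rate (Theorem~\ref{thm:rate}). It uses the same sample throughout and does not need to know $r$ or $\mu$. To our knowledge, this is the first benign landscape theorem for a non-convex formulation of matrix completion at the optimal sampling order.

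The weights also adapt to coherent matrices. With $O(r^3n\log n)$ entries and $\lambda$ chosen according to the rank, the same iteration recovers every fixed matrix whose half-size submatrices all have rank $r$, again from any feasible initialization (Theorem~\ref{thm:coherent}). This class contains almost every matrix of rank $r$, including matrices on which \texttt{NNM} fails at any constant sampling rate below one.

Both results rest on a \emph{trimmed null space property}. It says that every matrix vanishing on the sample satisfies a null space inequality once some of its rows and columns have been scaled down, and it bounds the number of these rows and columns. We prove it with a single logarithmic factor in the sample size (Theorem~\ref{thm:nsp}).

\subsection{Outline}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:alg} introduces the algorithm. The convergence results are stated and compared with earlier work in Section~\ref{sec:results}, and proved in Section~\ref{sec:analysis}. The appendices contain the proofs of a majorization inequality and of the sampling estimates.

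\section{Notation and background}\label{sec:notation}
\subsection{General notation}
All matrices are real, $d=\min(d_1,d_2)$ and $n=d_1+d_2\ge4$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$-th row of $M$, written as a column vector, is $M_i$. The letters $c,C$ denote positive absolute constants, unless a dependence is indicated, and $x\lesssim y$ means $x\le Cy$.

A \emph{line} is a row or a column, and the lines are indexed by $[n]$. For $w\in(0,\infty)^n$, the matrix $M_w$ is obtained from $M\in\R^{d_1\times d_2}$ by multiplying line $i$ by $w_i$, for all $i$. We use the same notation for factors, so that $(LR^T)_w=L_wR_w^T$. We put $S(w)=\{i:w_i<1\}$. If $w\in(0,1]^n$, then $\sigma_k(M_w)\le\sigma_k(M)$ for all $k$.

A \emph{pair} $\T=(\mathcal U,\mathcal V)$ consists of subspaces of $\R^{d_1}$ and $\R^{d_2}$. The pair $\T(M)$ consists of the column and the row space of $M$, and $\T_w$ is the image of $\T$ under the scaling $w$. With $P_{\mathcal U}$ the orthogonal projection onto $\mathcal U$, let
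\begin{gather*}
P_\T^\perp M=(I-P_{\mathcal U})M(I-P_{\mathcal V}),\qquad P_\T M=M-P_\T^\perp M,\\
\dist(\T,\T')^2=\|P_{\mathcal U}-P_{\mathcal U'}\|_F^2+\|P_{\mathcal V}-P_{\mathcal V'}\|_F^2 .
\end{gather*}
The \emph{leverage} $\lev_i(\T)$ of a line is the corresponding diagonal entry of $P_{\mathcal U}$ or $P_{\mathcal V}$, and $\lev(\T)=\max_i\lev_i(\T)$.

If the columns of $O$ form an orthonormal basis of a subspace $\mathcal X$, then
\begin{equation}\label{eq:proj}
\|P_{\mathcal X}-P_{\mathcal Y}\|_F^2=\dim\mathcal Y-\dim\mathcal X+2\|(I-P_{\mathcal Y})O\|_F^2 .
\end{equation}
This identity, the reverse triangle inequality and H\"older's inequality give, in this order,
\begin{gather}
\dist(\T,\T_w)^2\le2\sum_{i\in S(w)}\lev_i(\T)\qquad\text{for }w\in(0,1]^n,\label{eq:scale}\\
\sum_i\Big(\sqrt{\lev_i(\T)}-\sqrt{\lev_i(\T')}\Big)^2\le\dist(\T,\T')^2,\label{eq:lev}\\
\|(P_\T-P_{\T'})M\|_*\le2\dist(\T,\T')\|M\|_F,\qquad
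\|(P_\T-P_{\T'})M\|_F\le2\dist(\T,\T')\|M\|.\label{eq:change}
\end{gather}

\subsection{Problem setting}
We observe a matrix $X_0$ of rank $r\ge1$ on a set $\Omega\subset[d_1]\times[d_2]$. The operator $P_\Omega$ sets all other entries to zero, and $\Nul$ is its null space. A matrix $X$ is \emph{feasible} if $X-X_0\in\Nul$. We say that $\Omega$ is \emph{sampled at rate $q$} if it contains each position independently with probability $q$. The matrix $X_0$ is \emph{$\mu$-incoherent} if $\lev(\T(X_0))\le\mu r/d$. Note that always $\lev(\T(X_0))\ge r/d$.

\section{Balanced harmonic mean iteratively reweighted least squares}\label{sec:alg}
Fix $\alpha=n^{-2}$. Let $Z\in\R^{d_1\times d_2}$ have singular values $\sigma_k$, with $\sigma_k=0$ for $k>d$, and complete orthonormal systems of singular vectors $u_k$, $v_l$. Put $\bs_k=(\sigma_k^2+\alpha^2)^{1/2}$ and
\[
f(Z)=\sum_{k=1}^d\log(1+\bs_k),\qquad
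\Gamma(Z)=\nabla f(Z)=\sum_{k=1}^d\frac{\sigma_k}{\bs_k(1+\bs_k)}\,u_kv_k^T .
\]
The smoothed version of \eqref{eq:intro} is
\[
F_\eps(X,w)=f(X_w/\eps)+\lambda\sum_{i=1}^n\log(1/w_i),\qquad X\text{ feasible},\quad w\in(0,1]^n .
\]
The least squares problems use the quadratic form
\begin{equation}\label{eq:Q}
Q_Z(H)=\sum_{k=1}^{d_1}\sum_{l=1}^{d_2}\frac{2\,(u_k^THv_l)^2}{\bs_k(1+\bs_l)+\bs_l(1+\bs_k)}=:\langle H,\mathcal W_ZH\rangle .
\end{equation}
Its coefficients are the harmonic means of $1/(\bs_k(1+\bs_l))$ and $1/(\bs_l(1+\bs_k))$. As for \texttt{HM-IRLS}, the inverse weight operator acts by matrix multiplications. With $A=(ZZ^T+\alpha^2I)^{1/2}$ and $B=(Z^TZ+\alpha^2I)^{1/2}$, we have $\mathcal W_Z^{-1}H=\frac12(AH+HB)+AHB$. We note that
\begin{equation}\label{eq:Qfacts}
\mathcal W_ZZ=\Gamma(Z),\qquad\|\Gamma(Z)\|\le1,\qquad Q_Z(H)\le n^2\|H\|_F^2 .
\end{equation}

The \emph{load} $\ell_i(Z)$ of a line is the scalar product of the $i$-th lines of $Z$ and $\Gamma(Z)$. For a row it equals $\sum_kg(\sigma_k)u_k(i)^2$, and analogously for a column, where $g(\sigma)=\sigma^2/(\bs(1+\bs))$. The derivative of $F_\eps$ with respect to $\log w_i$ is $\ell_i(X_w/\eps)-\lambda$.

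\begin{definition}\label{def:stat}
Let $X$ be feasible, $w\in(0,1]^n$ and $Z=X_w/\eps$. The point $(X,w)$ is \emph{balanced} at level $\eps$ if $\ell_i(Z)\le4\lambda$ for all $i$ and $\ell_i(Z)\ge\lambda/4$ for all $i\in S(w)$. It is \emph{stationary} at level $\eps$ if in addition
\begin{equation}\label{eq:test}
Q_Z(Z)-\min_{H\in\Nul}Q_Z(Z+H)\le n^{-3}.
\end{equation}
\end{definition}

Every first-order critical point of $F_\eps$ is stationary in this sense. Indeed, at such a point $\Gamma(Z)\perp\Nul$, and $\ell_i(Z)\le\lambda$ with equality on $S(w)$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (balanced \texttt{HM-IRLS})\\[2pt]
\textbf{Input:} $\Omega$, a feasible matrix $X^{(0)}\ne0$, parameters $\lambda>0$ and $\gamma\in(1,2)$.\\
Put $R_0=\|X^{(0)}\|_F$ and $\eps_k=R_0\,2^{-\gamma^k}$. Initialize $w=\one$ and $k=0$.\\
For $t=0,1,2,\dots$, with $Z$ always denoting the current value of $X^{(t)}_w/\eps_k$:
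\begin{enumerate}
\item While $(X^{(t)},w)$ is not balanced, pick a line that violates the definition. Halve $w_i$ if $\ell_i(Z)>4\lambda$, and double it otherwise.
\item Compute $X^{(t+1)}=\argmin\{Q_Z(X_w/\eps_k):X\text{ feasible}\}$.
\item If $Q_Z(Z)-Q_Z(X^{(t+1)}_w/\eps_k)\le n^{-3}$, increase $k$ by one.
\end{enumerate}}}
\medskip

The weights are powers of two, so they stay in $(0,1]$. The smoothing parameter is decreased exactly when $(X^{(t)},w)$ is stationary. We then call $X^{(t)}$ an \emph{accepted} iterate.

\section{Convergence results}\label{sec:results}
The null space $\Nul$ contains matrices of low rank that are concentrated on few lines. The following property allows us to scale such lines down, at a price of $\lambda$ per line.

\begin{definition}[Trimmed null space property]
Let $\lambda>0$ and $0<\eta<1$. The set $\Omega$ has the \emph{$(\lambda,\eta)$-trimmed NSP} at the pair $\T$ if for every $E\in\Nul$ there is $v\in(0,1]^n$ such that
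\begin{equation}\label{eq:nsp}
\|E_v\|_F^2+\lambda|S(v)|\le\eta\,\|P_\T^\perp E_v\|_* .
\end{equation}
\end{definition}

Since the right-hand side is at most $\sqrt d\,\|E_v\|_F$, inequality \eqref{eq:nsp} implies $\|E_v\|_F\le\sqrt d$.

\begin{theorem}\label{thm:nsp}
For every $\eta\in(0,1)$ there is $c_\eta\in(0,\eta]$ with the following property. Let $\T$ be a fixed pair, let $\beta\ge3$, and let $\Omega$ be sampled at rate $q$. If
\[
\lev(\T)\le c_\eta\lambda\qquad\text{and}\qquad0<\lambda\le\frac{c_\eta\,q}{\beta\log n},
\]
then $\Omega$ has the $(\lambda,\eta)$-trimmed NSP at $\T$ with probability at least $1-n^{-\beta}$.
\end{theorem}

\subsection{Global convergence with superlinear rate}
The next two theorems are deterministic. They hold for a sufficiently small absolute constant $\eta_0>0$, under the assumption
\begin{equation}\label{eq:A}
\lev(\T(X_0))\le\eta_0\lambda,\quad\text{and $\Omega$ has the $(\lambda,\eta_0)$-trimmed NSP at $\T(X_0)$.}\tag{A}
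\end{equation}

\begin{theorem}[No spurious stationary points]\label{thm:landscape}
Assume \eqref{eq:A} and let $0<\eps\le\sigma_r(X_0)/(2n)$. Then every point $(X,w)$ that is stationary at level $\eps$ satisfies $w=\one$ and $\|X-X_0\|_F\le\eps$.
\end{theorem}

\begin{theorem}[Global superlinear convergence]\label{thm:rate}
Assume \eqref{eq:A}. For every $\gamma\in(1,2)$ and every feasible $X^{(0)}$, there is an index
\[
t_*\le C_\gamma\,n^4\log\big(n+\|X^{(0)}\|_F/\sigma_r(X_0)\big)
\]
such that the iterates of Algorithm 1 satisfy
\[
\|X^{(t_*+j)}-X_0\|_F\le2^{-\gamma^j}\sigma_r(X_0)\qquad\text{for all }j\ge0 .
\]
The total number of weight updates obeys the same bound as $t_*$.
\end{theorem}

The requirement $X^{(0)}\neq0$ is automatic here and in Theorem~\ref{thm:coherent} below. If $0$ were feasible, $(0,\one)$ would be stationary at every level, which the statements on stationary points exclude. Taking $\eta=\eta_0$ and $\beta=3$ in Theorem~\ref{thm:nsp} gives our main result.

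\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ with the following property. Let $X_0$ be a fixed $\mu$-incoherent matrix of rank $r$, let $\Omega$ be sampled at rate $q\ge C\mu r\log(n)/d$, and put $\lambda=cq/\log n$. Then, with probability at least $1-n^{-3}$, the conclusions of Theorems~\ref{thm:landscape} and~\ref{thm:rate} hold, simultaneously for all feasible initializations.
\end{corollary}

At the smallest admissible rate, the expected number of entries is $C\mu r\max(d_1,d_2)\log n$.

\subsection{Global convergence without incoherence}
Let $\sigma_*(X_0)$ be the minimum of $\sigma_r$ over all submatrices of $X_0$ that contain at least half of the rows and at least half of the columns. If $r\le d/2$, then $\sigma_*(LR^T)>0$ for Lebesgue almost all $L\in\R^{d_1\times r}$ and $R\in\R^{d_2\times r}$.

\begin{theorem}\label{thm:coherent}
There are absolute constants $C,C'>0$ with the following property. Let $X_0$ be a fixed matrix of rank $r$ with $\sigma_*=\sigma_*(X_0)>0$, and put $\chi=\sigma_1(X_0)/\sigma_*$. Let $\Omega$ be sampled at rate $q\ge Cr^3\log(n)/d$, and put $\lambda=C'r/d$. Then the following holds with probability at least $1-n^{-3}$.
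\begin{enumerate}
\item[(i)] If $0<\eps\le\sigma_*/n$, every stationary point at level $\eps$ satisfies $\|X-X_0\|_F\le n\chi^2\eps$.
\item[(ii)] For every feasible $X^{(0)}$, the accepted iterates of Algorithm 1 converge to $X_0$. For $0<\delta\le\sigma_*$, an accepted iterate with Frobenius error at most $\delta$ is reached within $C_\gamma n^4\log(n+\chi^2\|X^{(0)}\|_F/\delta)$ iterations and weight updates.
\end{enumerate}
\end{theorem}

The sample size depends neither on $\chi$ nor on the accuracy.

\paragraph{Example}
Let $X_0=xx^T\in\R^{d\times d}$ with $x=(s,1,\dots,1)^T$ and $s>2\sqrt d$. Replacing the entry $(1,1)$ by zero lowers the nuclear norm from $s^2+d-1$ to at most $2s\sqrt d+d-1$. Hence \texttt{NNM} fails with probability at least $1-q$. By Theorem~\ref{thm:coherent}, Algorithm 1 recovers $X_0$ from $O(d\log d)$ entries, for each value of $s$. A separation of this kind was observed numerically for a $4\times4$ matrix in \cite{KS18}.

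\subsection{Discussion and comparison with existing algorithms}
The superlinear rates of \cite{KS18} and \cite{KMV21} are local. K\"ummerle, Masak and St\"oger \cite{KMS26} prove global linear convergence of IRLS for the convex nuclear norm, under a null space property that excludes matrix completion. They also prove that harmonic mean weights majorize the smoothed nuclear norm, and point out a gap in the corresponding argument of \cite{KS18}. We prove the majorization for our functional directly.

Ge, Lee and Ma \cite{GLM16} showed that a regularized factorization objective has no spurious local minima. The sharpest version known to us, for positive semidefinite matrices of condition number $\kappa$, requires order $n\max(\mu r\kappa\log n,\mu^2r^2\kappa^2)$ entries \cite{CL19}. Corollary~\ref{cor:main} concerns a different objective, and removes both $\kappa$ and the quadratic term. Cai, Lu and You \cite{CLY26} obtain quadratic convergence from $O(\mu rn\log n\log(2\mu r\kappa))$ entries after a multiscale initialization. Hariri \cite{Har26b} obtains linear convergence from $O(\mu rn\log n)$ entries by a continuation method with a far smaller operation count than ours. Neither result covers arbitrary initializations.

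Generic matrices are known to be identifiable from few entries without incoherence \cite{PBN16}. The closest algorithmic result known to us is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST23}. They recover most rows and columns of any low-rank matrix, and all of them under a quantitative regularity assumption. Their sample size is nearly linear in $r$, but it depends on the regularity parameters and, logarithmically, on the accuracy.

Several of our ingredients have precedents. The logarithmic surrogate is due to \cite{FHB03}. Equalizing leverage by rescaling goes back at least to \cite{For02}, and was proposed for coherent matrix completion in \cite{CBSW15,WZZ14}. Heavy rows and columns are trimmed in \cite{KMO10,KLLST23}. The sources of the techniques behind the sampling estimates are given in Appendix~\ref{app:sampling}.

We do not prove global convergence of the unmodified Schatten-$p$ algorithm of \cite{KS18}, nor recovery at oversampling factors close to one. We assume exact arithmetic. The constants and the factor $n^4$ have not been optimized, and we make no claim about practical performance.

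\section{Theoretical analysis}\label{sec:analysis}
In the settings of Theorems~\ref{thm:landscape}, \ref{thm:rate} and \ref{thm:coherent} we have $\lambda\ge1/n$. We assume this in Sections~\ref{sec:descent}--\ref{sec:local}.

\subsection{Majorization and basic properties of the algorithm}\label{sec:descent}
\begin{lemma}\label{lem:major}
For all $Z,Z'$ we have $f(Z')\le f(Z)+\frac12\big(Q_Z(Z')-Q_Z(Z)\big)$. If $Z'$ is obtained by multiplying line $i$ of $Z$ by $s>0$, then $f(Z')\le f(Z)+\frac12(s^2-1)\ell_i(Z)$.
\end{lemma}

The proof is given in Appendix~\ref{app:major}.

\begin{lemma}\label{lem:count}
For every $k$, Algorithm 1 accepts an iterate at level $\eps_k$ after at most $C_\gamma n^4\gamma^k$ iterations and weight updates in total.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:major}, halving a weight decreases the objective by at least $(\frac32-\log2)\lambda$, and doubling a weight decreases it by at least $(\log2-\frac38)\lambda$. Both amounts exceed $n^{-3}/2$. Step 2 never increases the objective, and decreases it by at least $n^{-3}/2$ unless the iterate is accepted. The objective is non-negative and initially at most $2d$. As $g\le1$, passing from $\eps_j$ to $\eps_{j+1}$ increases it by at most $d\log(\eps_j/\eps_{j+1})$. Up to level $k$ these increases sum to at most $d\gamma^k$. The total count is therefore at most $6n^3d\gamma^k+k+1$.
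\end{proof}

\subsection{Stationary points}
We use the elementary bounds
\begin{equation}\label{eq:g}
\frac{\sigma^2}{2(1+\sigma^2)}\le g(\sigma)\le\min(1,\sigma),\qquad
g(\sigma)\ge\tfrac14\ \text{ for }\sigma\ge1,\qquad
\sigma\le4g(\sigma)+\alpha\ \text{ for }\sigma\le1 .
\end{equation}
They follow from $\bs\ge\sigma$, from $\bs(1+\bs)\le2(1+\sigma^2)$, and from $\bs\le\sqrt2\sigma$ for $\sigma\ge\alpha$.

Fix a stationary point $(X,w)$ at level $\eps$ and put
\[
Z=X_w/\eps,\qquad Z_0=(X_0)_w/\eps,\qquad E=Z-Z_0\in\Nul,\qquad\ell_i=\ell_i(Z).
\]
Split the singular value decomposition as $Z=Z_>+Z_\le$, according to whether $\sigma_k>1$ or $\sigma_k\le1$. Let $\T_>=\T(Z_>)$ and $z_i=\lev_i(\T_>)$. By \eqref{eq:g},
\begin{equation}\label{eq:z}
z_i\le4\ell_i\le16\lambda,\qquad\sum_i\max(\ell_i-z_i,0)\le2\|Z_\le\|_* .
\end{equation}
Call $v\in(0,1]^n$ \emph{admissible} if $\|E_v\|_F\le\sqrt d$. Let $r(v)$ be the number of singular values of $(Z_0)_v$ that are at least $n$, and define the \emph{defect}
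\[
\zeta(v)=\|E_v\|_F^2+\lambda|S(v)|+\big(r-r(v)\big)+1/n .
\]
The defect controls the stationary point without any factor depending on the rank.

\begin{lemma}\label{lem:core}
For every admissible $v$ and every pair $\T$,
\[
\|Z_\le\|_*\lesssim\zeta(v),\qquad
\dist\big(\T_>,\T((Z_0)_v)\big)^2\lesssim\zeta(v),\qquad
\|P_\T^\perp E_v\|_*\lesssim\zeta(v)+\dist(\T,\T_>)^2 .
\]
\end{lemma}
\begin{proof}
Write $\zeta=\zeta(v)$, $r'=r(v)$, $\rho=\rank Z_>$ and $Y=(Z_0)_v$, so that $Z_v=Y+E_v$. Let $\T'$ be the pair spanned by the $r'$ leading singular vectors of $Y$. The $r'$ largest singular values of $Z_v$, and hence of $Z$, are at least $n-\sqrt d\ge n/2$.

\emph{Step 1: the remaining singular values.} Let $h(M)=\sum_k\sigma_k(M)^2/(1+\sigma_k(M)^2)$. This is the sum of the row scores $M_i^T(I+M^TM)^{-1}M_i$, and also the sum of the column scores $1-[(I+M^TM)^{-1}]_{jj}$. Deleting rows can only increase the scores of the other rows and decrease those of the columns. The same holds with rows and columns exchanged. So if we first delete the rows and then the columns in $S(v)$, the value of $h$ drops by at most the sum of their original scores. By \eqref{eq:g}, each score of $Z$ is at most $2\ell_i\le8\lambda$. What remains is a submatrix of $Y+E_v$, so
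\[
h(Z)\le r+\|E_v\|_F^2+8\lambda|S(v)| .
\]
The $r'$ largest singular values contribute at least $r'-2/n$ to $h(Z)$. Therefore
\begin{equation}\label{eq:step1}
0\le\rho-r'\lesssim\zeta,\qquad\|Z_\le\|_F^2\lesssim\zeta .
\end{equation}

\emph{Step 2: alignment.} Put $M=(Z_>)_v$ and $L=M-Y=E_v-(Z_\le)_v$. Then $\|L\|_F^2\lesssim\zeta$ and $\|L\|\le\sqrt d+1\le n-1$. Let $U'\Sigma'V'^T$ be the part of the singular value decomposition of $Y$ that belongs to $\T'$. Since $U'=(M-L)V'\Sigma'^{-1}$, and similarly for $V'$, equations \eqref{eq:proj} and \eqref{eq:step1} give $\dist(\T',\T(M))^2\lesssim\zeta$. By \eqref{eq:scale} and \eqref{eq:z}, $\dist(\T(M),\T_>)^2\le32\lambda|S(v)|$. Hence
\begin{equation}\label{eq:step2}
\dist(\T',\T_>)^2\lesssim\zeta .
\end{equation}
As $\dist(\T',\T(Y))^2=2(r-r')$, the second assertion follows.

Now write all matrices in $2\times2$ block form with respect to $\T'$. The block $M_{11}=\Sigma'+L_{11}$ has an inverse of norm at most one. Its Schur complement $M_{22}-L_{21}M_{11}^{-1}L_{12}$ has rank $\rho-r'$, and $Y_{22}$ has rank $r-r'$. Thus $L_{22}=M_{22}-Y_{22}$ is within nuclear distance $\|L\|_F^2$ of a matrix of rank $j\lesssim\zeta$. Estimating the $j$ largest singular values of $L_{22}$ and the others separately, we obtain
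\begin{equation}\label{eq:L22}
\|P_{\T'}^\perp L\|_*\le\sqrt j\,\|L\|_F+\|L\|_F^2\lesssim\zeta .
\end{equation}

\emph{Step 3: stationarity.} Let $\Gamma=\Gamma(Z)$. Applying \eqref{eq:test} to multiples of $E_v\in\Nul$ and using \eqref{eq:Qfacts}, we get $\langle\Gamma,E_v\rangle^2\le n^{-3}Q_Z(E_v)\le\|E_v\|_F^2/n\le\zeta^2$. We decompose
\begin{equation}\label{eq:decomp}
\langle\Gamma,Z_\le\rangle=\langle\Gamma,E_v\rangle-\langle\Gamma,L\rangle+\langle\Gamma,Z_\le-(Z_\le)_v\rangle .
\end{equation}
By \eqref{eq:g}, the left-hand side is at least $\frac14(\|Z_\le\|_*-1/n)$. Next,
\[
\|P_{\T_>}\Gamma\|_F^2\le\sum_{k\le\rho}\sigma_k(Z)^{-2}\le4r'/n^2+\rho-r'\lesssim\zeta .
\]
By \eqref{eq:change} and \eqref{eq:step2}, also $\|P_{\T'}\Gamma\|_F^2\lesssim\zeta$. With \eqref{eq:L22} this gives
\[
|\langle\Gamma,L\rangle|\le\|P_{\T'}\Gamma\|_F\|L\|_F+\|P_{\T'}^\perp L\|_*\lesssim\zeta .
\]
For the last term of \eqref{eq:decomp}, write $Z_\le=GH^T$, giving each factor the square roots of the singular values. Then $\|G\|_F^2=\|H\|_F^2=\|Z_\le\|_*$, and by \eqref{eq:g} all rows of $G$ and $H$ have squared norm at most $16\lambda+\alpha\le17\lambda$. From $Z_\le-(Z_\le)_v=(G-G_v)H^T+G_v(H-H_v)^T$ we get
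\[
\|Z_\le-(Z_\le)_v\|_*\le2\big(17\lambda|S(v)|\,\|Z_\le\|_*\big)^{1/2}.
\]
Altogether, \eqref{eq:decomp} yields $\|Z_\le\|_*\lesssim\zeta+(\zeta\|Z_\le\|_*)^{1/2}$, which is the first assertion.

Finally, $\|P_{\T'}^\perp E_v\|_*\le\|P_{\T'}^\perp L\|_*+\|Z_\le\|_*\lesssim\zeta$. The third assertion now follows from \eqref{eq:change}, \eqref{eq:step2} and $\|E_v\|_F^2\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Let $\T_0=\T(X_0)$ and $\nu=\lev(\T_0)\le\eta_0\lambda$. Apply the trimmed NSP to $E$. The resulting $v$ is admissible. Let $\zeta=\zeta(v)$, let $u=vw$ be the entrywise product, and put $S=S(u)=S(v)\cup S(w)$.

If $X_0=U\Sigma V^T$ is the compact singular value decomposition, then $(Z_0)_v=U_u\Sigma V_u^T/\eps$. The matrices $I-U_u^TU_u$ and $I-V_u^TV_u$ are positive semidefinite, and their traces sum to at most $\nu|S|$. So $U_u$ and $V_u$ together have at most $2\nu|S|$ singular values below $1/\sqrt2$. Since $\sigma_r(X_0)/(2\eps)\ge n$, Weyl's inequality for products gives
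\begin{equation}\label{eq:lost}
r-r(v)\le2\nu|S| .
\end{equation}
Put $\Delta=\dist(\T_0,\T_>)$. By \eqref{eq:scale} and Lemma~\ref{lem:core}, $\Delta^2\lesssim\zeta+\nu|S|$. Balancedness, \eqref{eq:z} and \eqref{eq:lev} imply
\[
\tfrac14\lambda|S(w)|\le\sum_{i\in S(w)}\ell_i\le2\|Z_\le\|_*+2\nu|S|+2\Delta^2\lesssim\zeta+\eta_0\lambda|S| .
\]
As $\lambda|S(v)|\le\zeta$, for small $\eta_0$ we conclude that $\lambda|S|\lesssim\zeta$. Hence $\nu|S|\lesssim\eta_0\zeta$ and $\Delta^2\lesssim\zeta$. Now \eqref{eq:nsp}, Lemma~\ref{lem:core} and \eqref{eq:lost} give
\[
\zeta\le\eta_0\|P_{\T_0}^\perp E_v\|_*+2\nu|S|+1/n\le C\eta_0\zeta+1/n .
\]
For small $\eta_0$ this means $\zeta\le2/n$, and so $\lambda|S|\lesssim1/n$. But $\lambda\ge\nu/\eta_0\ge1/(\eta_0n)$, so $S$ is empty if $\eta_0$ is small enough. Thus $v=w=\one$ and $\|X-X_0\|_F^2=\eps^2\|E\|_F^2\le\eps^2\zeta\le\eps^2$.
\end{proof}

\subsection{Superlinear convergence}\label{sec:local}
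The next lemma follows the local analysis of \cite{KS18}. It uses the fact that harmonic mean weights are small on the whole tangent space.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:A}. Let $X$ be feasible with $\|X-X_0\|_F\le\eps$, and let $s:=\sigma_r(X_0)/\eps\ge2n^2$. Put $Z=X/\eps$, and let $X^+$ be the result of Step 2 with $w=\one$. Then
\[
\|X^+-X_0\|_F\le\frac{2n^6\eps^2}{\sigma_r(X_0)},\qquad\ell_i(Z)\le2\lambda+\frac{\|X-X_0\|_F}{\eps}\quad\text{for all }i .
\]
\end{lemma}
\begin{proof}
Let $H\in\Nul$ be normalized so that $\|H\|_F=\lambda/\sqrt d$. Then the right-hand side of \eqref{eq:nsp}, applied to $H$, is less than $\lambda$. This forces $v=\one$, so $\|H\|_F^2\le\eta_0\sqrt d\,\|P_{\T_0}^\perp H\|_F$. By homogeneity and $\lambda\ge1/d$,
\begin{equation}\label{eq:inj}
\|H\|_F\le\frac d\lambda\|P_{\T_0}^\perp H\|_F\le\frac{n^2}4\|P_{\T_0}^\perp H\|_F\qquad\text{for all }H\in\Nul .
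\end{equation}

Let $Z_0=X_0/\eps$ and $E=Z-Z_0$. Let $\hat U\hat\Sigma\hat V^T$ be the best rank-$r$ approximation of $Z$, with pair $\hat\T$. We have $\sigma_r(Z)\ge s-1$ and $\sigma_{r+1}(Z)\le\|E\|_F\le1$. From $\hat U=(Z_0+E)\hat V\hat\Sigma^{-1}$ and its transpose, the projections of $\hat\T$ differ from those of $\T_0$ by at most $1/(s-1)\le n^{-2}$ in spectral norm. The bound on the loads follows, because $\ell_i(Z)\le\lev_i(\hat\T)+\sigma_{r+1}(Z)$. Moreover, \eqref{eq:inj} gives $\|P_{\hat\T}^\perp H\|_F\ge2n^{-2}\|H\|_F$ on $\Nul$. The coefficients of \eqref{eq:Q} with $k,l>r$ are at least $1/4$, so
\[
Q_Z(H)\ge n^{-4}\|H\|_F^2\qquad\text{for all }H\in\Nul .
\]

In block form with respect to $\hat\T$, the rank-$r$ matrix $Z_0$ reads
\[
Z_0=\begin{pmatrix}\hat\Sigma-E_{11}&-E_{12}\\-E_{21}&E_{21}(\hat\Sigma-E_{11})^{-1}E_{12}\end{pmatrix}.
\]
The coefficients of \eqref{eq:Q} are at most $2/(s-1)$ if $\min(k,l)\le r$, and at most $n^2$ otherwise. On the diagonal they are at most $\sigma_k(Z)^{-2}$. Therefore
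\[
\|\mathcal W_ZZ_0\|_F\le\frac{\sqrt r+2+n^2}{s-2}\le\frac{2n^2}s .
\]
For $E^+=(X^+-X_0)/\eps\in\Nul$, the optimality condition of Step 2 gives $Q_Z(E^+)=-\langle\mathcal W_ZZ_0,E^+\rangle$. Hence $\|E^+\|_F\le2n^6/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\sigma_r=\sigma_r(X_0)$. Let $k_*$ be the smallest $k$ with $(\eps_k/R_0)^{2-\gamma}\le\sigma_r/(4n^9R_0)$. Then $\gamma^{k_*}\le C_\gamma\log(n+R_0/\sigma_r)$, and for all $k\ge k_*$,
\begin{equation}\label{eq:sched}
\eps_k\le\frac{\sigma_r}{4n^9},\qquad\frac{2n^6\eps_k^2}{\sigma_r}\le\frac{\eps_{k+1}}{2n^3}.
\end{equation}
Let $X^{(t_*)}$ be the iterate accepted at level $\eps_{k_*}$. Lemma~\ref{lem:count} bounds $t_*$ and the number of weight updates up to that time.

Suppose that $X^{(t)}$ is accepted at a level $\eps_k$ with $k\ge k_*$. By Theorem~\ref{thm:landscape}, $w=\one$ and $\|X^{(t)}-X_0\|_F\le\eps_k$. Lemma~\ref{lem:local} and \eqref{eq:sched} give $\|X^{(t+1)}-X_0\|_F\le\eps_{k+1}/(2n^3)$. Apply Lemma~\ref{lem:local} again, now to $Z=X^{(t+1)}/\eps_{k+1}$. All loads are at most $3\lambda$, so no weight changes, and $Z^+=X^{(t+2)}/\eps_{k+1}$ satisfies $\|Z-Z^+\|_F\le n^{-3}$. Hence $Q_Z(Z)-Q_Z(Z^+)=Q_Z(Z-Z^+)\le n^{-4}$, and $X^{(t+1)}$ is accepted as well. By induction,
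\[
\|X^{(t_*+j)}-X_0\|_F\le\eps_{k_*+j}=\eps_{k_*}(\eps_{k_*}/R_0)^{\gamma^j-1}\le2\eps_{k_*}2^{-\gamma^j}\le2^{-\gamma^j}\sigma_r .\qedhere
\]
\end{proof}

\subsection{The trimmed null space property for random entries}
Let $U\in\R^{d_1\times r_1}$ and $V\in\R^{d_2\times r_2}$ be orthonormal bases for the pair $\T$, and let $\nu=\lev(\T)$. Put $\langle M,M'\rangle_\Omega=q^{-1}\langle P_\Omega M,M'\rangle$, with associated seminorm $\|\cdot\|_\Omega$. The following estimates are proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $\tau\in(0,1)$, $\beta\ge3$ and $q\ge C_\tau\beta\nu\log n$. Put $K=C_1\beta\log(n)/q$, where $C_1$ is a sufficiently large absolute constant. With probability at least $1-n^{-\beta}$, the following statements and their transposes hold.
\begin{enumerate}
\item[(a)] $|\langle M,M'\rangle_\Omega-\langle M,M'\rangle|\le\frac18\|M\|_F\|M'\|_F$ for all $M,M'\in\Ran P_\T$.
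\item[(b)] For every set $S$ of columns there is an orthogonal projection $\Pi$ of rank at most $100\nu|S|$ such that all but at most $\tau|S|$ rows $i$ satisfy
\[
q^{-1}\sum_{j\notin S:\,(i,j)\in\Omega}\langle V_j,x\rangle^2\ge\tfrac12\|x\|^2-3\|\Pi x\|^2\qquad\text{for all }x\in\R^{r_2}.
\]
\item[(c)] Let $N=LR^T$, where all rows of $L$ and $R$ have squared norm at most $\theta$, and let $s=\|L\|_F^2+\|R\|_F^2$. Then
\[
\|N\|_F^2\le60\|N\|_\Omega^2+K\theta s,\qquad
\|(q^{-1}P_\Omega N-N)V\|_F^2\le\tfrac1{32}\|N\|_\Omega^2+K\theta s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nsp}]
Let $\tau$ be a small absolute multiple of $\eta$, and put $\theta=\lambda/\tau$. For $c_\eta$ small enough, Lemma~\ref{lem:sampling} applies, $K\theta\le\tau^2$ and $\nu\le\theta$. We work on the event of that lemma. Given $E\in\Nul$, choose $v\in(0,1]^n$, $a\in\R^{d_2\times r_1}$ and $b\in\R^{d_1\times r_2}$ to minimize
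\begin{equation}\label{eq:trim}
\|E_v-bV_v^T-U_va^T\|_*+\frac{\|a\|_F^2+\|b\|_F^2}{2\tau}+\theta\sum_i\log\frac1{v_i}.
\end{equation}
A minimizer exists because the sublevel sets are compact. Put
\[
N=E_v-bV_v^T-U_va^T,\qquad m=\|a\|_F^2+\|b\|_F^2,\qquad S=S(v).
\]
Write $N=LR^T$ with $LL^T=(NN^T)^{1/2}$ and $RR^T=(N^TN)^{1/2}$, so that $\|L\|_F^2=\|R\|_F^2=\|N\|_*$.

\emph{Step 1: optimality conditions.} Optimality in $(a,b)$ gives a subgradient $G$ of the nuclear norm at $N$ with $b=\tau GV_v$ and $a=\tau G^TU_v$. In particular, $\|a\|,\|b\|\le\tau$. The matrices $G^TN$ and $NG^T$ are positive semidefinite, so
\begin{equation}\label{eq:signs}
\langle bV_v^T,N\rangle\ge0,\qquad\langle U_va^T,N\rangle\ge0,\qquad
\langle bV_v^T,U_va^T\rangle=\tau^2\|U_v^TGV_v\|_F^2\ge0 .
\end{equation}
For a row $i$, multiplying both $v_i$ and $b_i$ by $x>0$ multiplies the $i$-th row of $N$ by $x$. The nuclear norm becomes $\tr(N^TN+(x^2-1)N_iN_i^T)^{1/2}$. The matrix under the root is positive definite on the row space of $N$, so this function is differentiable, with derivative $\|L_i\|^2$ at $x=1$. Hence $\|L_i\|^2+\|b_i\|^2/\tau\le\theta$, with equality if $v_i<1$. The same holds for columns, with $R$ and $a$. Therefore
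\begin{equation}\label{eq:kkt}
\|L_i\|^2,\|R_j\|^2\le\theta,\qquad\|b_i\|^2,\|a_j\|^2\le\tau\theta,\qquad\theta|S|\le2\|N\|_*+m/\tau .
\end{equation}

\emph{Step 2: the energy identity.} Since $E_v\in\Nul$, we have $\|bV_v^T+U_va^T+N\|_\Omega^2=0$. We bound the terms in its expansion from below. Apply (b) to the columns in $S$ and to $x=b_i$. With \eqref{eq:kkt} and $\|b\Pi\|_F^2\le\tau^2\rank\Pi$, this gives
\[
\|bV_v^T\|_\Omega^2\ge\tfrac12\|b\|_F^2-\tfrac12\tau^2\theta|S|-300\tau^2\nu|S|\ge\tfrac12\|b\|_F^2-301\tau^2\theta|S| .
\]
Diagonal scalings can be moved from one argument to the other in both $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\Omega$. So (a), applied to $b_vV^T$ and $Ua_v^T$, and \eqref{eq:signs} give
\[
2\langle bV_v^T,U_va^T\rangle_\Omega\ge-m/8 .
\]
Likewise, (c) applied to $N'=LR_v^T$, which satisfies $\|N'\|_\Omega\le\|N\|_\Omega$, and \eqref{eq:signs} give
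\[
2\langle bV_v^T,N\rangle_\Omega\ge-2\|b\|_F\|(q^{-1}P_\Omega N'-N')V\|_F\ge-\tfrac18\|b\|_F^2-\tfrac14\|N\|_\Omega^2-16\tau^2\|N\|_* .
\]
Adding these bounds and the corresponding ones for $U_va^T$, we obtain
\[
\tfrac14m+\tfrac12\|N\|_\Omega^2\le32\tau^2\|N\|_*+602\tau^2\theta|S|\lesssim\tau^2\|N\|_*+\tau m .
\]
For small $\tau$ the last term is absorbed on the left. The first inequality of (c) and \eqref{eq:kkt} then yield
\begin{equation}\label{eq:energy}
\|E_v\|_F^2\le3\big(m+\|N\|_F^2\big)\lesssim\tau^2\|N\|_*,\qquad\theta|S|\lesssim\|N\|_* .
\end{equation}

\emph{Step 3: a competitor.} Let $b'=E_vV$ and $a'=(I-VV^T)E_v^TU$. Then $P_\T E_v=b'V^T+Ua'^T$ and $\|a'\|_F^2+\|b'\|_F^2\le\|E_v\|_F^2$. Moreover,
\[
E_v-b'V_v^T-U_va'^T=P_\T^\perp E_v+b'(V-V_v)^T+(U-U_v)a'^T .
\]
Comparing $(v,a,b)$ with $(v,a',b')$ in \eqref{eq:trim} and using \eqref{eq:energy}, we get
\[
\|N\|_*\le\|P_\T^\perp E_v\|_*+2\sqrt{\nu|S|}\,\|E_v\|_F+\frac{\|E_v\|_F^2}{2\tau}\le\|P_\T^\perp E_v\|_*+C\tau\|N\|_* .
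\]
Hence $\|N\|_*\le2\|P_\T^\perp E_v\|_*$. As $\lambda=\tau\theta$, \eqref{eq:energy} becomes $\|E_v\|_F^2+\lambda|S|\lesssim\tau\|P_\T^\perp E_v\|_*$. By the choice of $\tau$, this is \eqref{eq:nsp}.
\end{proof}

\subsection{Coherent matrices}
For a coherent matrix, the relevant pair depends on the weights found by the algorithm. We show that, up to bounded rescalings, it is close to a member of a fixed family of size $n^{O(r^2)}$.

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
We choose a small constant $\eta$, then $C'$, then $C$. Since $q\le1$, taking $C\ge C'$ ensures $\lambda\le1$. Let $X_0=U\Sigma V^T$ be the compact singular value decomposition.

\emph{Step 1: a finite family.} For $H\in\R^{r\times r}$, let $\Phi(H)\in\R^{d_1\times r}$ have the rows
\[
\Phi(H)_i=HU_i/\max\big(1,\|HU_i\|/\sqrt\lambda\big).
\]
The position of each entry of $\Phi(H)$ relative to each grid point $y\in n^{-2}\mathbb Z\cap[-1,1]$ is determined by the signs of
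\[
\|HU_i\|^2-\lambda,\qquad(HU_i)_k-y,\qquad\lambda(HU_i)_k^2-y^2\|HU_i\|^2 .
\]
These are at most $n^6$ polynomials of degree at most two in $r^2$ variables. Any $M\ge k$ polynomials of degree at most two in $k$ real variables have at most $(CM/k)^k$ sign patterns \cite[Section 6.2]{Mat02}. Choosing one matrix per pattern gives $n^{O(r^2)}$ matrices $\hat\Phi$ of the form $\Phi(H)$ such that every $\Phi(H)$ satisfies $\|\Phi(H)-\hat\Phi\|_F^2\le1/n$ for one of them.

To each $\hat\Phi$ we associate the span of its left singular vectors with singular values at least $1/10$. All leverages of this subspace are at most $100\lambda$. We do the same for $V$, and let $\mathfrak T$ consist of all resulting pairs together with the zero pair.

Apply Theorem~\ref{thm:nsp} to each member of $\mathfrak T$, with $\eta'=\eta/25^3$, with $100\lambda/c_{\eta'}\ge\lambda$ in place of $\lambda$, and with $\beta$ a large multiple of $r^2$. For large $C$, with probability at least $1-n^{-3}$, the $(\lambda,\eta')$-trimmed NSP holds at all $\T\in\mathfrak T$. Then the $(\lambda,\eta)$-trimmed NSP holds at $\T_s$ for all $\T\in\mathfrak T$ and $s\in[1/5,5]^n$. To see this, apply \eqref{eq:nsp} to $E_{1/s}$. Scaling by $s$ changes the Frobenius and nuclear norms by a factor of at most $25$ and maps $\Ran P_\T$ onto $\Ran P_{\T_s}$, and $\|P_\T^\perp M\|_*$ is the nuclear distance from $M$ to $\Ran P_\T$.

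\emph{Step 2: approximating a stationary point.} Let $(X,w)$ be stationary at level $\eps\le\sigma_*/n$, and use the notation of Lemma~\ref{lem:core}. Let $v$ be admissible, $u=vw$ and $o_i=\lev_i(\T((Z_0)_v))$. Let $J(v)$ be the set of lines for which
\[
v_i<1,\quad\text{or}\quad|\sqrt{z_i}-\sqrt{o_i}|>\sqrt\lambda/10,\quad\text{or}\quad\ell_i-z_i>\lambda/8 .
\]
By Lemma~\ref{lem:core}, \eqref{eq:lev} and \eqref{eq:z},
\begin{equation}\label{eq:J}
\lambda|J(v)|+\sum_{i\in J(v)}o_i\lesssim\zeta(v).
\end{equation}
For $i\notin J(v)$, balancedness and \eqref{eq:z} give
\begin{equation}\label{eq:o}
o_i\le25\lambda,\qquad\text{and}\qquad o_i\ge\lambda/25\ \text{ if }u_i<1 .
\end{equation}
We claim that $\dist(\T_s,\T_>)^2\lesssim\zeta(v)$ for some $\T\in\mathfrak T$ and $s\in[1/5,5]^n$.

We treat the column space, the row space being analogous. Let $H=(U_u^TU_u)^{-1/2}$. Then $O=U_uH$ is an orthonormal basis of the column space of $(Z_0)_v$, and
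\[
O_i=\max\big(u_i,\sqrt{o_i/\lambda}\big)\,\Phi(H)_i .
\]
By \eqref{eq:o}, the scalar factor lies in $[1/5,5]$ for $i\notin J(v)$. Let $s_i$ be this factor for $i\notin J(v)$, and let $s_i=1$ otherwise. By \eqref{eq:J}, $\|O-\hat\Phi_s\|_F^2\lesssim\zeta(v)$ for one of the matrices $\hat\Phi$. Split $\hat\Phi=\Phi'+\Phi''$, where $\Phi''$ collects the singular values below $1/10$. Then $\|\Phi''_s\|\le1/2$, so $\|(O-\hat\Phi_s)x\|\ge1/2$ for all unit vectors $x$ in the row space of $\Phi''$. Hence $\rank\Phi''\lesssim\zeta(v)$, and so $\|O-\Phi'_s\|_F^2\lesssim\zeta(v)$. As $\rank\Phi'\le r$, the claim follows from \eqref{eq:proj} and Lemma~\ref{lem:core}.

\emph{Step 3: contraction of the defect.} First take $v$ from the trimmed NSP at the zero pair. By Lemma~\ref{lem:core}, the squared distance from that pair to $\T_>$ satisfies $\sum_iz_i\lesssim r+\zeta(v)$. So \eqref{eq:nsp} and Lemma~\ref{lem:core} give $\zeta(v)\le C\eta(\zeta(v)+r)+r+1/n$. For small $\eta$ this implies $\zeta(v)\le4r$. By balancedness and \eqref{eq:z}, it also follows that $\lambda|S(w)|\lesssim r$.

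For large $C'$, every $v$ with $\zeta(v)\le4r$ therefore satisfies $|S(v)\cup S(w)|\le d/2$. Then $(Z_0)_v$ contains a submatrix of $X_0/\eps$ with at least half of the rows and columns. As $\sigma_*/\eps\ge n$, this gives $r(v)=r$.

Now let $v$ be admissible with $\zeta(v)\le4r$, and take $v'$ from the trimmed NSP at the pair $\T_s$ of Step 2. For small $\eta$, Lemma~\ref{lem:core} gives
\[
\zeta(v')\le\tfrac15\big(\zeta(v')+\zeta(v)\big)+r-r(v')+1/n .
\]
This shows first that $\zeta(v')\le4r$, hence that $r(v')=r$, and then that $\zeta(v')\le\frac14\zeta(v)+\frac5{4n}$. Iterating, we find an admissible $v$ with $\zeta(v)\le2/n$.

\emph{Step 4: conclusion.} We have $\lambda\ge2C'/n$, so for large $C'$ the bound \eqref{eq:J} forces $J(v)=\emptyset$. Thus $v=\one$ and $\|E\|_F\le1$. At least half of the rows have weight one. The corresponding submatrix of $U$ has smallest singular value at least $1/\chi$, so $\|H\|\le\chi$ in Step 2. For a row with $w_i<1$, \eqref{eq:o} now gives $\sqrt\lambda/5\le w_i\|HU_i\|\le w_i\chi$. The same holds for columns. Hence
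\[
\|X-X_0\|_F\le25\chi^2\lambda^{-1}\eps\|E\|_F\le n\chi^2\eps,
\]
which is (i). Assertion (ii) follows from (i) and Lemma~\ref{lem:count}, applied to the smallest $k$ with $\eps_k\le\delta/(n\chi^2)$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:major}}\label{app:major}
For a square matrix $M$, let $\varphi(M)=\sum_k\log(1+\sigma_k(M))$. If $LR^T=O_1\Sigma O_2^T$ is a singular value decomposition, then $I+\Sigma=[I,\,O_1^TL]\,[I,\,O_2^TR]^T$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CB}
2\varphi(LR^T)\le\log\det(I+LL^T)+\log\det(I+RR^T).
\end{equation}
Let $M$ be invertible, $\mathbf A=(MM^T)^{1/2}$, $\mathbf B=(M^TM)^{1/2}$ and $\pi=\tr\mathbf A(I+\mathbf A)^{-1}$. Define the positive definite operator
\[
\mathcal LG=\tfrac12\big[\mathbf AG(I+\mathbf B)+(I+\mathbf A)G\mathbf B\big].
\]
Given $M'$, write $N=(I+\mathbf A)^{-1/2}M'(I+\mathbf B)^{-1/2}=L_0R_0'^T$ with $\|L_0\|_F^2=\|R_0'\|_F^2=\|N\|_*$. Apply \eqref{eq:CB} to $L=(I+\mathbf A)^{1/2}L_0$ and $R=(I+\mathbf B)^{1/2}R_0'$, and bound the concave function $\log\det$ by its tangents at $I+\mathbf A$ and $I+\mathbf B$. This gives
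\[
\varphi(M')\le\varphi(M)-\pi+\|N\|_* .
\]
For some orthogonal matrix $O$ we have $\|N\|_*=\langle G,M'\rangle$ with $G=(I+\mathbf A)^{-1/2}O(I+\mathbf B)^{-1/2}$. A direct computation shows that $\langle G,\mathcal LG\rangle=\pi=\langle M,\mathcal L^{-1}M\rangle$. From $2\langle G,M'\rangle\le\langle G,\mathcal LG\rangle+\langle M',\mathcal L^{-1}M'\rangle$ we conclude that
\begin{equation}\label{eq:sq}
\varphi(M')\le\varphi(M)+\tfrac12\big(\langle M',\mathcal L^{-1}M'\rangle-\langle M,\mathcal L^{-1}M\rangle\big).
\end{equation}
We apply this to
\[
M=\begin{pmatrix}Z&\alpha I_{d_1}\\-\alpha I_{d_2}&Z^T\end{pmatrix},\qquad
M'=\begin{pmatrix}Z'&\alpha I_{d_1}\\-\alpha I_{d_2}&Z'^T\end{pmatrix}.
\]
Here $\mathbf A=\diag(A,B)$ and $\mathbf B=\diag(B,A)$, with $A,B$ as in Section~\ref{sec:alg}, so $\mathcal L$ acts on the four blocks separately. Up to additive constants that do not depend on $Z'$, we have $\varphi(M')=2f(Z')$ and $\langle M',\mathcal L^{-1}M'\rangle=2Q_Z(Z')$. So \eqref{eq:sq} is the first assertion.

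For the second, let $i$ be a row. Up to a constant, $f(Z)=\tr\psi(Z^TZ)$ with the concave function $\psi(x)=\log(1+\sqrt{x+\alpha^2})$. The trace of a concave function is concave, and $Z'^TZ'=Z^TZ+(s^2-1)Z_iZ_i^T$. Hence
\[
f(Z')-f(Z)\le(s^2-1)Z_i^T\psi'(Z^TZ)Z_i=\tfrac12(s^2-1)\ell_i(Z).
\]
Columns are treated by transposition.\qed

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
\subsection{Parts (a) and (b)}
We use the matrix Chernoff inequalities \cite{Tro12}. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\varrho$. If $\E Y=I$, then $\|Y-I\|\le1/8$ except with probability $2k\exp(-c/\varrho)$. If $\|\E Y\|\le y_0$ and $y\ge\mathrm e\,y_0$, then $\|Y\|\le y$ except with probability $k(\mathrm e\,y_0/y)^{y/\varrho}$.

For (a), apply the first inequality to $q^{-1}P_\T P_\Omega P_\T$ on $\Ran P_\T$, with $\varrho=2\nu/q$. The failure probability is at most $n^{-\beta-1}$.

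For (b), fix $S$. The matrix $\sum_{j\in S}V_jV_j^T$ has trace at most $\nu|S|$. Let $\Pi$ project onto its eigenvectors with eigenvalues above $1/100$. Call a row $i$ \emph{bad} if
\[
\Big\|q^{-1}\sum_{j\in S:\,(i,j)\in\Omega}(I-\Pi)V_jV_j^T(I-\Pi)\Big\|>\tfrac18 .
\]
The rows are bad independently, each with probability at most $n\exp(-q/(8\nu))\le n^{-1-3\beta/\tau}$. So more than $\tau|S|$ rows are bad with probability at most $n^{-3\beta|S|}$, and no row is bad if $S=\emptyset$. Summing over all non-empty $S$, and including the transposed statement, gives at most $n^{-\beta-1}$. For a row that is not bad, apply (a) to matrices supported on that row. The sum in (b) is then at least $\frac78\|x\|^2-2\cdot\frac18\|(I-\Pi)x\|^2-2\cdot\frac98\|\Pi x\|^2$, which proves (b).

\subsection{An encoding of matrices with bounded factors}
For (c) we describe $N$ by a short word, scale by scale. The point is that all scales share one budget, so that summing over them costs no logarithm. The argument is a form of sample compression \cite{LW86}. It uses the strong convexity of $-\log\det$ with respect to single entries, an idea from online learning \cite{Chr14,MHT18}. The decomposition by magnitude is as in \cite{HR16}.

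Let $l_0=\lceil\log_2(2n)\rceil$ and $h_l=2^{-l}$. The letter $e$ denotes a position in $[d_1]\times[d_2]$.

\begin{lemma}\label{lem:code}
Let $0<\delta\le1/4$. For $1\le l\le l_0$ and $t\ge0$ there are families $\mathcal F_{l,t}$ of at most $n^{3t}$ matrices, whose non-zero entries have moduli in $(h_l,3h_l]$, with $\mathcal F_{l,0}=\{0\}$ and the following property. Let $N=LR^T$, where all rows of $L$ and $R$ have norm at most one, and let $s=\|L\|_F^2+\|R\|_F^2$. Then there are $N^l\in\mathcal F_{l,t_l}$ with disjoint supports $G_l$ such that
\[
|N_e-N^l_e|\le\delta h_l\ \text{ on }G_l,\qquad|N_e|\le\frac1n\ \text{ outside }\bigcup_lG_l,\qquad\sum_lh_l^2t_l\le\frac{11s}{\delta^2}.
\]
\end{lemma}
\begin{proof}
Let $M$ be the $n\times n$ Gram matrix of the rows of $L$ and $R$. Its trace is $s$ and its upper right block is $N$. We identify positions $e$ with entries of that block. On the convex set of positive definite matrices with diagonal at most $2$, consider
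\[
\Psi(\Sigma)=\tr\Sigma-\log\det\Sigma-n .
\]
Its minimum is $\Psi(I)=0$, and $\Psi(I+M)\le s$. Its second derivative in a symmetric direction $H$ is $\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2\ge\frac14\max_{i,j}H_{ij}^2$.

Start from $\Sigma=I$ and run through the levels $l=1,\dots,l_0$. While some position satisfies $|N_e-\Sigma_e|>\delta h_l$, add the constraint $\pm(\Sigma'_e-\Sigma_e)\ge\delta h_l$ on the variable $\Sigma'$, with the sign of $N_e-\Sigma_e$. Then replace $\Sigma$ by the unique minimizer of $\Psi$ under all constraints collected so far.

The matrix $I+M$ satisfies all constraints, so the minimum never exceeds $s$. Each new minimizer is feasible for the previous problem and differs from the previous minimizer by at least $\delta h_l$ in one entry. By first-order optimality and the bound on the second derivative, the minimum increases by at least $\delta^2h_l^2/8$. So the process terminates. If $t_l$ is the number of steps up to the end of level $l$, and $t_0=0$, then
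\[
\sum_lh_l^2t_l\le\tfrac43\sum_lh_l^2(t_l-t_{l-1})\le\tfrac{32}3\,\delta^{-2}s .
\]

Let $\Sigma^l$ be the matrix at the end of level $l$. Let $G_l$ be the set of positions outside $G_1\cup\dots\cup G_{l-1}$ with $|\Sigma^l_e|>h_l$, and let $N^l$ equal $\Sigma^l$ on $G_l$ and zero elsewhere. Outside $G_1\cup\dots\cup G_{l-1}$ we have $|N_e|\le2(1+\delta)h_l$, also for $l=1$ and $l=l_0+1$. This gives the stated entrywise bounds. Finally, $N^l$ is determined by $l$ and by the position, sign and level of each of the first $t_l$ steps. Each step has at most $2d_1d_2l_0\le n^3$ possibilities.
\end{proof}

\subsection{Part (c)}
By homogeneity we may assume $\theta=1$. Let $\one_e$ be the indicator of $e\in\Omega$, and put
\[
\xi_e=\one_e/q-1,\qquad\omega_e=\one_e/q+2,\qquad
\|M\|_\omega^2=\sum_e\omega_eM_e^2=\|M\|_\Omega^2+2\|M\|_F^2 .
\]
Then $|\xi_e|\le\omega_e$ and $\xi_e^2+\E\xi_e^2\le\omega_e/q$. Regard $b\in\R^{d_1\times r_2}$ as a vector, and define vectors $\phi_e$ by $\langle\phi_e,b\rangle=(bV^T)_e$. Then $\|\phi_e\|^2\le\nu$, and
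\[
y(M):=\sum_e\xi_eM_e\phi_e=(q^{-1}P_\Omega M-M)V .
\]
By (a), $\|bV^T\|_\omega^2\le4\|b\|_F^2$.

\emph{Step 1: a fixed matrix.} Let $M$ be fixed, with support $G$, and let $x,\varrho>0$. Since $\E\exp(-|G\cap\Omega|)\le\exp(-q|G|/2)$, we have
\begin{equation}\label{eq:ev1}
|G|\le\frac2q\big(|G\cap\Omega|+x\big)
\end{equation}
except with probability $\exp(-x)$.

Next we use the method of mixtures for self-normalized sums \cite{PLS09}. The inequality $\exp(z-z^2/2)\le1+z+z^2/2$ shows that $\E\exp(Y-\frac12Y^2-\frac12\E Y^2)\le1$ for every bounded centered variable $Y$. With $A=\sum_e(\xi_e^2+\E\xi_e^2)M_e^2\phi_e\phi_e^T$, independence gives $\E\exp(\langle y(M),b\rangle-\frac12b^TAb)\le1$ for each $b$. Integrate over a Gaussian $b$ with covariance $\varrho^{-1}I$ and apply Markov's inequality. Except with probability $\exp(-x)$,
\begin{equation}\label{eq:ev2}
y(M)^T(A+\varrho I)^{-1}y(M)\le\log\det(I+A/\varrho)+2x\le\frac{\nu}{q\varrho}\|M\|_\omega^2+2x .
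\end{equation}

Let $\delta$ be a small absolute constant. We require \eqref{eq:ev1}, \eqref{eq:ev2} and the transpose of \eqref{eq:ev2} for all $M\in\mathcal F_{l,t}$ with $t\ge1$, taking $x=4\beta t\log n$ and $\varrho=h_l^2/(ql_0)$. For $t=0$ they are trivial. The total failure probability is at most $3l_0\sum_{t\ge1}n^{(3-4\beta)t}\le n^{-\beta-1}$. Together with (a) and (b), it is at most $n^{-\beta}$.

Now let $N$ be arbitrary, decomposed as in Lemma~\ref{lem:code}, and put $x_l=4\beta t_l\log n$. On $G_l$ we have $\frac34h_l\le|N_e|\le4h_l$. Since $\sum_e|N_e|\le ns$, the squares of the entries outside $\bigcup_lG_l$ sum to at most $s$. Moreover,
\[
\Xi:=q^{-1}\Big(s+\sum_lh_l^2x_l\Big)\lesssim\frac{\beta\log n}{\delta^2q}\,s .
\]

\emph{Step 2: the first inequality.} By \eqref{eq:ev1},
\begin{equation}\label{eq:first}
\|N\|_F^2\le16\sum_lh_l^2|G_l|+s\le\frac{32}q\sum_lh_l^2|G_l\cap\Omega|+32\,\Xi\le60\|N\|_\Omega^2+32\,\Xi .
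\end{equation}

\emph{Step 3: the second inequality.} Let $\|b\|_F=1$. By \eqref{eq:ev2} and $|N^l_e|\le3h_l$,
\[
\langle y(N^l),b\rangle^2\le\Big(\frac{l_0\nu}q\|N^l\|_\omega^2+\frac{2h_l^2x_l}q\Big)\Big(9\sum_{e\in G_l}\omega_e\langle\phi_e,b\rangle^2+\frac1{l_0}\Big).
\]
The supports are disjoint, so the second factors sum to at most $37$, and $\sum_l\|N^l\|_\omega^2\le2\|N\|_\omega^2$. The Cauchy--Schwarz inequality over $l$ gives
\[
\Big\|y\Big(\sum_lN^l\Big)\Big\|_F^2\le74\Big(\frac{l_0\nu}q\|N\|_\omega^2+\Xi\Big).
\]
The remainder $N'=N-\sum_lN^l$ satisfies $\|N'\|_\omega^2\le2\delta^2\|N\|_\omega^2+3s/q$, and
\[
|\langle y(N'),b\rangle|\le\|N'\|_\omega\|bV^T\|_\omega\le2\|N'\|_\omega .
\]
Hence $\|y(N)\|_F^2\lesssim(l_0\nu/q+\delta^2)\|N\|_\omega^2+\Xi$. By \eqref{eq:first}, $\|N\|_\omega^2\le121\|N\|_\Omega^2+64\,\Xi$. For small $\delta$ and large $C_\tau$, the resulting coefficient of $\|N\|_\Omega^2$ is at most $1/32$. For large $C_1$, the multiples of $\Xi$ here and in \eqref{eq:first} are at most $Ks$. This proves (c).\qed

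\end{document}
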